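\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\wn}[1]{\|#1\|_{1,\bm w}}

\begin{document}
\title{Recovery of Analysis Sparse Vectors:\\
A Proof by a Single Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daei, Haddadi and Amini bounded the number of Gaussian measurements
and the reconstruction error of weighted $\ell_1$ analysis in terms of
a condition number and a statistical dimension. The known proofs rest
on Gordon's min--max comparison theorem and on Gaussian concentration.
We give a short proof that invokes no comparison or concentration
theorem: we differentiate one function and integrate by parts. The
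constants and the failure probability are unchanged. The original
statement also allows the analysis coefficients to be truncated at no
cost in the error. We show that this clause is false, and prove it
with an added approximation term.
\end{abstract}

\begin{IEEEkeywords}
$\ell_1$ analysis, statistical dimension, Gaussian interpolation.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a fixed vector $\bm x\in\R^n$
is to be estimated from
\begin{align}\label{eq.model}
\bm y=\bm A\bm x+\bm\epsilon\in\R^m,\qquad \|\bm\epsilon\|\le\eta .
\end{align}
Here $\bm A$ has independent standard normal entries. When $\Om\bm x$
is sparse for an analysis operator $\Om\in\R^{p\times n}$ of rank $n$,
knowledge of its likely support can be encoded in weights $w_i\ge0$.
This leads to the program
\begin{align}
\mathsf P^{\bm w}_\eta:\quad
\min_{\bm z\in\R^n}\wn{\Om\bm z}\quad\text{s.t.}\quad
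\|\bm y-\bm A\bm z\|\le\eta,
\end{align}
where $\wn{\bm b}=\sum_i w_i|b_i|$. Daei, Haddadi and Amini
\cite[Theorem 1]{daei} gave a recovery guarantee for this program, and
chose the weights by optimizing it.

Their proof uses three theorems on Gaussian processes. The
Sudakov--Fernique inequality moves the problem to the analysis domain.
Gordon's min--max comparison \cite{gordon85,gordon88} bounds the mean
of a restricted singular value, and Gaussian concentration turns this
into a tail bound; these two enter through
\cite[Corollary 3.5]{tropp}. The most direct earlier route that we
know is that of Kabanava and Rauhut \cite[Theorem 5]{kabanava}, who
absorb $\Om$ into Gordon's comparison. It still needs the last two
theorems. The recent account in \cite[Sec.~13.4]{bandeira} likewise
treats the mean and the deviation separately.

In this work, one differential inequality replaces all three theorems.
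The computation is about as long as the proof of the Sudakov--Fernique
inequality alone in \cite{chatterjee}. It has no min--max, no doubly
indexed process, and no separate estimate of the mean.

The ingredients have precedents. Interpolating a soft maximum is the
method of Chatterjee \cite{chatterjee}. Khaoulani \cite{khaoulani}
avoided the min--max in the bound on the mean by treating the negative
of a norm as a Lipschitz function. Differentiating an exponential
moment along the heat flow is the idea of the Brownian proof of
concentration \cite{cis,pisier}. Our contribution is to carry out all
of this in one step, by averaging the auxiliary Gaussian vectors
\emph{inside} the exponential and the measurement matrix
\emph{outside} it.

Section \ref{sec.geom} fixes the definitions and Section
\ref{sec.main} states the results. Section \ref{sec.example} gives a
counterexample to the truncation clause of \cite[Theorem 1]{daei}. The
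proofs are in the Appendix.

Vectors and matrices are written in boldface, and sets in calligraphic
letters. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or
the Frobenius norm of a matrix. We write $\sigma>0$ for the smallest
singular value of $\Om$, $\kappa$ for its condition number, and
$(a)_+=\max\{a,0\}$. A bound with denominator zero is read as
$+\infty$. The vectors $\bm g$ and $\bm h$ are standard Gaussian,
independent of each other and of $\bm A$.

\section{Convex Geometry}\label{sec.geom}
\subsection{Descent Cones and Statistical Dimension}
For a convex function $f$, the descent cone at $\bm x$ is
\begin{align}
\mathcal D(f,\bm x)=\bigcup_{\lambda>0}
\{\bm z: f(\bm x+\lambda\bm z)\le f(\bm x)\}.
\end{align}
\begin{defn}[\cite{living}]
The statistical dimension of a convex cone $\mathcal C\ni\bm0$ is
$\delta(\mathcal C)=\E N_{\mathcal C}(\bm h)^2$, where
\begin{align}
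N_{\mathcal C}(\bm h)=
\sup\{\langle\bm h,\bm z\rangle:\bm z\in\mathcal C,\ \|\bm z\|\le1\}
\end{align}
is the length of the projection of $\bm h$ onto the closure of
$\mathcal C$.
\end{defn}
If a nonempty set $\mathcal Z\subseteq\mathcal C$ consists of vectors
of norm at most $R$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq.width}
\E\sup_{\bm z\in\mathcal Z}\langle\bm h,\bm z\rangle
\le R\,\E N_{\mathcal C}(\bm h)\le R\sqrt{\delta(\mathcal C)}.
\end{align}
For $\bm b\in\R^p$ we abbreviate
\[
\mathcal C_{\bm b}=\mathcal D(\wn{\cdot},\bm b),\qquad
\delta_{\bm b}=\delta(\mathcal C_{\bm b}).
\]
Neither changes when $\bm b$ is multiplied by a positive number.

\subsection{Integration by Parts}
If a $C^1$ vector field $\bm H$ and its first derivatives grow at most
exponentially, integration by parts in each coordinate gives
\begin{align}\label{eq.ibp}
\E\langle\bm g,\bm H(\bm g)\rangle=\E\operatorname{div}\bm H(\bm g).
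\end{align}
For $\bm g\in\R^m$ with $m\ge2$, integration by parts in the radius
gives $\E\|\bm g\|=(m-1)\E\|\bm g\|^{-1}\ge(m-1)/\E\|\bm g\|$. Hence,
for all $m\ge1$,
\begin{align}\label{eq.norm}
\E\|\bm g\|\ge\sqrt{m-1}.
\end{align}

\section{Main Results}\label{sec.main}
We begin with \cite[Proposition 1]{daei}; see also
\cite[Theorem A]{effective}. Our proof of the main theorem does not
use it. We include it because it, too, needs no comparison theorem:
the standard device of adding independent noise suffices.

\begin{prop}\label{prop.dim}
Let $\mathcal K=\mathcal D(\wn{\Om\,\cdot},\bm x)$. Then
$\delta(\mathcal K)\le\kappa^2\delta_{\Om\bm x}$. If $p=n$, then also
$\delta(\mathcal K)\ge\kappa^{-2}\delta_{\Om\bm x}$.
\end{prop}
\noindent Proof. See Appendix \ref{app.prop}.

\begin{thm}\label{thm.main}
Let $t>0$. With probability at least $1-e^{-t^2/2}$, for every
$\bm\epsilon$ as in \eqref{eq.model}, every solution $\widehat{\bm x}$
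of $\mathsf P^{\bm w}_\eta$ satisfies
\begin{align}\label{eq.error}
\|\widehat{\bm x}-\bm x\|\le
\frac{2\eta}{\big(\sqrt{m-1}-\kappa\sqrt{\delta_{\Om\bm x}}-t\big)_+}.
\end{align}
If $\bm y=\bm A\bm x$ and
\begin{align}\label{eq.m}
m>\big(\kappa\sqrt{\delta_{\Om\bm x}}+t\big)^2+1,
\end{align}
then, on the same event, $\bm x$ is the unique solution of
$\mathsf P^{\bm w}_0$.
\end{thm}
\noindent Proof. See Appendix \ref{app.main}.

\medskip
In \cite[Theorem 1]{daei}, the bound \eqref{eq.error} is stated with
$\delta_{\Om\bm x_{ap}}$ in place of $\delta_{\Om\bm x}$. There
$\Om\bm x$ is $s$-sparse and $\Om\bm x_{ap}$ is its best
$\tilde s$-term approximation, with $\tilde s\le s$. Theorem
\ref{thm.main} is thus the exact recovery claim of \cite{daei}
together with the noisy claim for $\tilde s=s$. For $\tilde s<s$ the
noisy claim is false, even under \eqref{eq.m}, as Section
\ref{sec.example} shows. It becomes true, with the same denominator
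and probability, once the approximation error is added to the
numerator.

\begin{thm}\label{thm.approx}
Let $t>0$, and fix $\bm b\in\R^p$ with $\wn{\bm b}\ge\wn{\Om\bm x}$.
With probability at least $1-e^{-t^2/2}$, for every $\bm\epsilon$ as
in \eqref{eq.model}, every solution $\widehat{\bm x}$ of
$\mathsf P^{\bm w}_\eta$ satisfies
\begin{align}\label{eq.approx}
\|\widehat{\bm x}-\bm x\|\le
\frac{2\eta+\sigma^{-1}\sqrt{\delta_{\bm b}}\,\|\Om\bm x-\bm b\|}
{\big(\sqrt{m-1}-\kappa\sqrt{\delta_{\bm b}}-t\big)_+}.
\end{align}
\end{thm}
\noindent Proof. See Appendix \ref{app.approx}.

\medskip
When $\wn{\Om\bm x_{ap}}>0$, one may take
\[
\bm b=\frac{\wn{\Om\bm x}}{\wn{\Om\bm x_{ap}}}\,\Om\bm x_{ap}.
\]
Then $\delta_{\bm b}=\delta_{\Om\bm x_{ap}}$, and the added term
vanishes for $\tilde s=s$. The idea of using a surrogate vector and
localizing at the scale of the error is taken from Genzel, Kutyniok
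and M\"arz \cite{genzel}. Here the surrogate need not lie in the range
of $\Om$.

\section{A Counterexample}\label{sec.example}
We show that $\delta_{\Om\bm x}$ cannot be replaced by
$\delta_{\Om\bm x_{ap}}$ in \eqref{eq.error}. Let $k$ be a large
integer, and take
\[
\Om=\bm I,\quad n=k^3,\quad m=(k+3)^2+2,\quad t=2,
\]
with $\bm\epsilon=\bm0$. Let $\bm x=(2,1,\dots,1,0,\dots,0)$ have
support $\mathcal S$ of size $k^2$. The weights are $1$ on
$\mathcal S$ and $n$ elsewhere. Take $\tilde s=1$, so that
$\bm x_{ap}=(2,0,\dots,0)$.

If $\bm z\in\mathcal C_{\bm x}$ and $\|\bm z\|\le1$, then
$n\|\bm z_{\mathcal S^c}\|_1\le\|\bm z_{\mathcal S}\|_1\le k$, so
$\langle\bm h,\bm z\rangle\le\|\bm h_{\mathcal S}\|+k\|\bm h\|/n$.
Hence $\sqrt{\delta_{\bm x}}\le k+1$, and \eqref{eq.m} holds. If
$\bm z\in\mathcal C_{\bm x_{ap}}$, then $\sum_{i\ge2}|z_i|\le|z_1|$,
so $\|\bm z\|_1\le2\|\bm z\|$. Hence
$\delta_{\bm x_{ap}}\le4\E\|\bm h\|_\infty^2=O(\log k)$. The claim in
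question therefore bounds the error by $(2+o(1))\eta/k$, except with
probability at most $e^{-2}$.

Now let $\bm q=\bm1_{\mathcal S}/k$, a unit vector. Let $\bm z_*$
minimize $\|\bm A\bm z\|$ among the vectors supported on $\mathcal S$
with $\langle\bm z,\bm q\rangle=1$, and put $\rho=\|\bm A\bm z_*\|$.
Then $\rho$ is the distance from $\bm A\bm q$ to an independent
subspace of dimension $k^2-1$. So $\rho^2$ is chi-squared with
$m-k^2+1=6k+12$ degrees of freedom, and $\rho^2\le12k+24$ with
probability at least $1/2$.

The point $\bm x-\eta\bm z_*/\rho$ is feasible. With probability
tending to one as $\eta\downarrow0$, it is nonnegative, and its
objective value is then $\|\bm x\|_1-\eta k/\rho$. In that case every
solution obeys
\[
\|\widehat{\bm x}-\bm x\|\ge
\frac{\|\bm x\|_1-\|\widehat{\bm x}_{\mathcal S}\|_1}{k}
\ge\frac{\eta}{\rho}.
\]
For small $\eta>0$, the error is thus at least $\eta/\sqrt{12k+24}$
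with probability at least $1/3>e^{-2}$. This contradicts the claim
when $k$ is large.

\appendix
Dividing $\Om$ and $\bm b$ by $\sigma$ changes neither the solutions,
the cones, nor the bounds. We therefore assume throughout that
\begin{align}\label{eq.normalize}
\|\bm z\|\le\|\Om\bm z\|\le\kappa\|\bm z\|\qquad(\bm z\in\R^n).
\end{align}

\subsection{Proof of Proposition \ref{prop.dim}}\label{app.prop}
Put $\mathcal C=\mathcal C_{\Om\bm x}$. By definition,
$\mathcal K=\{\bm z:\Om\bm z\in\mathcal C\}$. Since
$\Om^T\Om\succeq\bm I$, the vector $\Om^T\bm h$ is distributed as
$\bm g\in\R^n$ plus an independent centered Gaussian vector. The
function $N_{\mathcal K}^2$ is convex, so Jensen's inequality and
\eqref{eq.normalize} give
\[
\E N_{\mathcal K}(\bm g)^2\le\E N_{\mathcal K}(\Om^T\bm h)^2
\le\kappa^2\,\E N_{\mathcal C}(\bm h)^2 .
\]
For $p=n$, exchange the two cones and replace $\Om$ by
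$\kappa\Om^{-1}$. \qed

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
The statement of the next lemma is known
\cite{gordon88}, \cite[Theorem 5]{kabanava}. The simplification lies
in its proof.

\begin{lem}\label{lem.key}
Let $\mathcal T\subset\R^n$ be a nonempty set of unit vectors, and put
\[
\mu=\inf_{\bm v\in\mathcal T}\|\bm A\bm v\|,\qquad
W=\E\sup_{\bm v\in\mathcal T}\langle\bm h,\Om\bm v\rangle .
\]
For $t>0$, we have $\mu>\sqrt{m-1}-W-t$ with probability at least
$1-e^{-t^2/2}$.
\end{lem}

\begin{proof}
By Markov's inequality and \eqref{eq.norm}, it suffices to show that,
with $\bm g\in\R^m$,
\begin{align}\label{eq.laplace}
\E e^{-t\mu}\le\exp\big(t^2/2+tW-t\,\E\|\bm g\|\big).
\end{align}
By monotone convergence along finite subsets with dense union, we may
assume that $\mathcal T$ is finite. Fix $\beta>0$ and let
$\phi(\bm z)=-(\|\bm z\|^2+\beta^{-2})^{1/2}$. For
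$\bm B\in\R^{m\times n}$, $\bm a\in\R^m$ and $\bm c\in\R^p$, define
\begin{align*}
X_{\bm v}&=\phi(\bm B\bm v+\bm a)+\langle\bm c,\Om\bm v\rangle,\\
F(\bm B,\bm a,\bm c)&=\frac1\beta
\log\sum_{\bm v\in\mathcal T}e^{\beta X_{\bm v}}.
\end{align*}

\emph{Derivatives of $F$.} We claim that
\begin{align}\label{eq.two}
\|\nabla_{\bm B}F\|\le1,\qquad
\Delta_{\bm B}F\le\Delta_{\bm a}F+\Delta_{\bm c}F,
\end{align}
where $\Delta$ is the Laplacian in the indicated variable. The numbers
$\pi_{\bm v}=e^{\beta(X_{\bm v}-F)}$ sum to one. In each of the three
variables, $\nabla F=\sum\pi_{\bm v}\nabla X_{\bm v}$ and
\begin{align}\label{eq.lap}
\Delta F=\sum_{\bm v}\pi_{\bm v}\Delta X_{\bm v}
+\frac\beta2\sum_{\bm v,\bm v'}\pi_{\bm v}\pi_{\bm v'}
\|\nabla X_{\bm v}-\nabla X_{\bm v'}\|^2 .
\end{align}
The gradients of $X_{\bm v}$ in $\bm B,\bm a,\bm c$ are
$\bm u\bm v^T$, $\bm u$, $\Om\bm v$, where
$\bm u=\nabla\phi(\bm B\bm v+\bm a)$ has norm at most one. This gives
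the first claim. Since $\|\bm v\|=1$, we have
$\Delta_{\bm B}X_{\bm v}=\Delta_{\bm a}X_{\bm v}$, while
$\Delta_{\bm c}X_{\bm v}=0$. Finally, with
$\bm u'=\nabla\phi(\bm B\bm v'+\bm a)$,
\begin{align*}
\|\bm u\bm v^T-\bm u'\bm v'^T\|^2
&=\|\bm u-\bm u'\|^2+\langle\bm u,\bm u'\rangle\|\bm v-\bm v'\|^2\\
&\le\|\bm u-\bm u'\|^2+\|\Om\bm v-\Om\bm v'\|^2 .
\end{align*}
So the second claim holds term by term in \eqref{eq.lap}.

\emph{Interpolation.} For $0\le\theta\le1$, evaluate $F$ and its
derivatives at
$(\sqrt\theta\,\bm A,\sqrt{1-\theta}\,\bm g,\sqrt{1-\theta}\,\bm h)$.
Let a bar denote the average over $\bm g$ and $\bm h$ only, and set
\[
\psi(\theta)=\E_{\bm A}\,e^{t\overline F}.
\]
The first and second derivatives of $F$ are bounded. Hence $\psi$ is
continuous on $[0,1]$, and on $(0,1)$ we may differentiate under the
expectations and use \eqref{eq.ibp}. Integration by parts in $\bm g$
and $\bm h$ gives
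\[
2\,\partial_\theta\overline F=
\theta^{-1/2}\langle\bm A,\overline{\nabla_{\bm B}F}\rangle
-\overline{\Delta_{\bm a}F}-\overline{\Delta_{\bm c}F}.
\]
Integration by parts in $\bm A$, followed by \eqref{eq.two}, now gives
\begin{align}
\psi'(\theta)&=\frac t2\,\E\Big[e^{t\overline F}\,
\overline{(\Delta_{\bm B}-\Delta_{\bm a}-\Delta_{\bm c})F}\Big]
\nonumber\\
&\quad+\frac{t^2}2\,\E\Big[e^{t\overline F}\,
\big\|\overline{\nabla_{\bm B}F}\big\|^2\Big]
\le\frac{t^2}2\,\psi(\theta).
\end{align}
Therefore $\psi(1)\le e^{t^2/2}\psi(0)$. Since
$\max X_{\bm v}\le F\le\max X_{\bm v}+\beta^{-1}\log|\mathcal T|$, the
two ends satisfy
\begin{align*}
\psi(1)&\ge e^{-t/\beta}\,\E e^{-t\mu},\\
\psi(0)&\le\exp\big(tW-t\,\E\|\bm g\|+t\beta^{-1}\log|\mathcal T|\big).
\end{align*}
Letting $\beta\to\infty$ proves \eqref{eq.laplace}.
\end{proof}

The theorem follows by the usual deterministic argument \cite{crpw}.
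Put $\tau=\sqrt{m-1}-\kappa\sqrt{\delta_{\Om\bm x}}-t$. We may assume
$\tau>0$, which is the same as \eqref{eq.m}. Let $\mathcal T$ be the
set of unit vectors $\bm v$ with $\Om\bm v\in\mathcal C_{\Om\bm x}$.
By \eqref{eq.width}, $W\le\kappa\sqrt{\delta_{\Om\bm x}}$. So, by the
lemma, $\|\bm A\bm v\|>\tau$ for all $\bm v\in\mathcal T$ with
probability at least $1-e^{-t^2/2}$. (This is vacuous if $\mathcal T$
is empty.)

On this event, let $\bm z$ be any feasible point with
$\wn{\Om\bm z}\le\wn{\Om\bm x}$. Every solution is such a point,
because $\bm x$ is feasible. Then
$\Om(\bm z-\bm x)\in\mathcal C_{\Om\bm x}$, and so
\[
\tau\|\bm z-\bm x\|\le\|\bm A(\bm z-\bm x)\|
\le\|\bm A\bm z-\bm y\|+\|\bm\epsilon\|\le2\eta .
\]
This is \eqref{eq.error}. For $\eta=0$ it forces $\bm z=\bm x$, so
$\bm x$ is the unique solution. \qed

\subsection{Proof of Theorem \ref{thm.approx}}\label{app.approx}
Put $\bm d=\Om\bm x-\bm b$ and
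$\tau=\sqrt{m-1}-\kappa\sqrt{\delta_{\bm b}}-t$. We may assume
$\tau>0$ and, by Theorem \ref{thm.main}, $\bm d\ne\bm0$. Since
$\bm d\in\mathcal C_{\bm b}$, we have $\delta_{\bm b}>0$. So the
right-hand side of \eqref{eq.approx},
$r=(2\eta+\sqrt{\delta_{\bm b}}\|\bm d\|)/\tau$, is positive. Let
\[
\mathcal T=\{\bm v:\|\bm v\|=1,\
\wn{\Om(\bm x+r\bm v)}\le\wn{\Om\bm x}\}.
\]
For $\bm v\in\mathcal T$, the vector
$\Om\bm v+\bm d/r=(\Om(\bm x+r\bm v)-\bm b)/r$ lies in
$\mathcal C_{\bm b}$ and has norm at most $\kappa+\|\bm d\|/r$. As
$\E\langle\bm h,\bm d\rangle=0$, \eqref{eq.width} gives
$W\le(\kappa+\|\bm d\|/r)\sqrt{\delta_{\bm b}}$. By Lemma
\ref{lem.key}, with probability at least $1-e^{-t^2/2}$,
\begin{align}\label{eq.local}
\|\bm A\bm v\|>\tau-\frac{\sqrt{\delta_{\bm b}}\|\bm d\|}{r}
=\frac{2\eta}{r}\qquad\text{for all }\bm v\in\mathcal T,
\end{align}
again vacuously if $\mathcal T$ is empty. Suppose that a solution had
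$\|\widehat{\bm x}-\bm x\|\ge r$. By convexity of the objective,
$\bm v=(\widehat{\bm x}-\bm x)/\|\widehat{\bm x}-\bm x\|$ would lie in
$\mathcal T$. Feasibility would give $\|\bm A\bm v\|\le2\eta/r$,
contradicting \eqref{eq.local}. \qed

\begin{thebibliography}{99}
\bibitem{daei} S.~Daei, F.~Haddadi, and A.~Amini, ``Improved recovery
of analysis sparse vectors in presence of prior information,''
arXiv:1808.04107, 2018. Statements are quoted from the arXiv text.

\bibitem{gordon85} Y.~Gordon, ``Some inequalities for Gaussian
processes and applications,'' \emph{Israel J. Math.}, vol.~50,
pp.~265--289, 1985.

\bibitem{gordon88} Y.~Gordon, ``On Milman's inequality and random
subspaces which escape through a mesh in $\R^n$,'' in \emph{Lecture
Notes in Math.}, vol.~1317, pp.~84--106, 1988.

\bibitem{tropp} J.~A. Tropp, ``Convex recovery of a structured signal
from independent random linear measurements,'' arXiv:1405.1102, 2014.

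\bibitem{kabanava} M.~Kabanava and H.~Rauhut, ``Analysis
$\ell_1$-recovery with frames and Gaussian measurements,''
arXiv:1306.1356, 2013.

\bibitem{bandeira} A.~S. Bandeira, A.~Singer, and T.~Strohmer,
\emph{Mathematics of Data Science}, arXiv:2607.11938, 2026.

\bibitem{chatterjee} S.~Chatterjee, ``An error bound in the
Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.

\bibitem{khaoulani} B.~Khaoulani, ``A Gordon--Chevet type
inequality,'' arXiv:math/9201231, 1992.

\bibitem{cis} B.~S. Cirel'son, I.~A. Ibragimov, and V.~N. Sudakov,
``Norms of Gaussian sample functions,'' in \emph{Lecture Notes in
Math.}, vol.~550, pp.~20--41, 1976.

\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of
Banach spaces,'' in \emph{Lecture Notes in Math.}, vol.~1206, 1986.

\bibitem{living} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp,
``Living on the edge: Phase transitions in convex programs with random
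data,'' \emph{Inf. Inference}, vol.~3, pp.~224--294, 2014.

\bibitem{effective} D.~Amelunxen, M.~Lotz, and J.~Walvin, ``Effective
condition number bounds for convex regularization,''
arXiv:1707.01775, 2017.

\bibitem{genzel} M.~Genzel, G.~Kutyniok, and M.~M\"arz,
``$\ell^1$-analysis minimization and generalized (co-)sparsity: When
does recovery succeed?'' arXiv:1710.04952, 2017.

\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S.
Willsky, ``The convex geometry of linear inverse problems,''
\emph{Found. Comput. Math.}, vol.~12, pp.~805--849, 2012.
\end{thebibliography}
\end{document}
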